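# When Private Hard Thresholding Forgets: A Threshold for Last-Iterate Privacy in Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private iterative gradient hard thresholding (DP-IGHT) releases only its last iterate, yet its privacy analysis pays for all $T$ iterations. Amplification by iteration does not apply to it, because hard thresholding is discontinuous. We show that the unmodified algorithm nevertheless forgets its past on nearly isometric quadratic losses.

Let $c$ be the restricted isometry defect of the gradient step, $\zeta$ the statistical error, $\sigma$ the noise level and $\Lambda=\log(d/\delta)$. Put $\gamma=c(\Lambda+\sqrt\Lambda\,\zeta/\sigma)$. Assume that $\epsilon\le1$ and that the working sparsity is at least twice the true sparsity, at least a constant times $\Lambda$, and below $d/4$. If $\gamma$ is below an absolute constant, then after a logarithmic burn-in the last iterate is as $(\epsilon,\delta)$-private as $O(\Lambda)$ iterations, however large $T$ is. If $\Lambda\gamma$ is below that constant, it is essentially as private as one iteration. The first condition is sharp up to the constant: there are least-squares problems with $\gamma\to4$ whose privacy loss grows linearly for polynomially many iterations.

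The upper bounds compare a dataset that meets the condition with its neighbors. For public random sign designs with $s\ll n\ll d$, up to logarithmic factors, they give worst-case differential privacy for arbitrary bounded labels.

## 1 Introduction

Many high-dimensional estimation problems take the form

$$\min_{\theta\in\mathbb R^d}L_S(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;z_i)\quad\text{subject to}\quad\|\theta\|_0\le s,\tag{1.1}$$

where $S=\{z_1,\dots,z_n\}$ is a dataset. When the records are sensitive, the estimate should reveal little about any one of them.

**Definition 1.1** (Differential privacy [Dwork *et al.*, 2006]). Two distributions $P,P'$ are $(\epsilon,\delta)$-*indistinguishable* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions on any two adjacent datasets are $(\epsilon,\delta)$-indistinguishable.

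The DP-IGHT algorithm of [Wang and Gu, 2019] approaches (1.1) by repeatedly taking a gradient step, adding Gaussian noise and keeping the $s$ largest entries. Its privacy proof uses composition, so the noise variance is proportional to the number of iterations $T$. Its utility proof shows that the error inherited from early iterates decays geometrically. This suggests a question: *when does DP-IGHT also forget the private information in its early iterates?*

For noisy gradient descent on a smooth, strongly convex loss, forgetting holds because two runs driven by the same noise approach each other. Hard thresholding breaks this argument. An arbitrarily small difference can change the support, and one changed coordinate can change many others in the next step. We therefore track conditional variances instead of distances. Our contributions, for quadratic losses and under the assumptions of Section 5, are as follows.

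- We identify a parameter $\gamma$, defined in (5.2), that governs forgetting. When it is below an absolute constant, the last iterate costs only $O(\log(d/\delta))$ iterations of privacy. When it is smaller by a further factor $\log(d/\delta)$, the cost is essentially that of one iteration. Neither condition involves a power of $s$.
- We show that the first condition cannot be relaxed by more than a constant factor. With zero statistical error and $\delta=d^{-O(1)}$, the critical isometry defect has order $1/\log d$.
- For sparse linear regression with a suitable public design and bounded labels, we obtain label privacy for every $T$ with a noise level that does not depend on $T$.

**Notation.** We write $\tau_n(x)$ for the $n$-th largest magnitude among the entries of $x$. The vector $\mathcal H_n(x)$ keeps the $n$ entries of largest magnitude, with ties broken by index, and $\|x\|_{(s)}=\|\mathcal H_s(x)\|_2$. The standard basis vectors are $e_i$. For a random variable, $\|\cdot\|_{L^\alpha}$ is its $L^\alpha$ norm. The letter $C$ denotes absolute constants that may change from line to line.

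## 2 Related Work

Private sparse regression has been studied through support selection followed by objective perturbation [Kifer *et al.*, 2012], and through noisy iterative hard thresholding [Wang and Gu, 2019; Cai *et al.*, 2021]. These analyses of the iterative methods protect the whole trajectory.

Privacy amplification by iteration [Feldman *et al.*, 2018] exploits the fact that intermediate iterates are hidden. Bounds that converge as $T\to\infty$ were proved by [Chourasia *et al.*, 2021; Altschuler and Talwar, 2022], and [Bok *et al.*, 2024] found the exact bound for strongly convex losses. These results concern unconstrained problems or convex constraint sets. There are extensions to convex regularizers and to some nonconvex losses [Kong and Ribero, 2024; Chien and Li, 2024], while general nonconvex losses admit no amplification [Annamalai, 2024]. Perturbing a strongly convex objective once is another way to avoid composition [Watkins and Arora, 2026].

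The closest results are those that tolerate discontinuous updates. The bound of [Asoodeh and Diaz, 2023] is governed by the ratio of the domain's diameter to the noise, which here is at least of order $\sqrt s$. The bound of [Bravo *et al.*, 2025] has an additive term, determined by the size of the jumps, that does not vanish with the sensitivity. Table 1 compares our results with composition and with the convex case.

| Analysis | Projection | Loss | Iterations paid for |
|---|---|---|---|
| [Wang and Gu, 2019] | $\mathcal H_s$ | Lipschitz | $T$ |
| [Bok *et al.*, 2024] | convex | strongly convex, condition number $\kappa$ | $O(\kappa)$ |
| Theorem 5.2(a) | $\mathcal H_s$ | quadratic, $\gamma\le c_0$ | $O(\log(d/\delta))$ |
| Theorem 5.2(b) | $\mathcal H_s$ | quadratic, $\gamma\log(d/\delta)\le c_0$ | $1+o(1)$ as $\delta\to0$ |
| Theorem 5.4 (example) | $\mathcal H_s$ | quadratic, $\gamma\to4$ | $\Omega(T)$ for $T\le d^{1/20}$ |

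Table 1: Privacy cost of the last iterate, counted in Gaussian steps.

We use two earlier ideas. The first is that mixing amplifies privacy [Balle *et al.*, 2019]. The second comes from spin systems, where a spectral condition on the interactions can replace an entrywise one [Bauerschmidt and Bodineau, 2019; Eldan *et al.*, 2022]. Those proofs work with an explicit Gibbs measure, which we do not have here. Our lower bound is modeled on the critical Curie–Weiss model.

## 3 Preliminaries

**Definition 3.1** (Isometry defect). For a quadratic loss with Hessian $H$ and a step size $\eta$, let
$$c=\sup\{|w^\top(I-\eta H)w|:\ \|w\|_2=1,\ \|w\|_0\le3s\}.$$

If the sparse eigenvalues of order $3s$ lie in $[\mu,\beta]$ and $\eta=2/(\mu+\beta)$, then $c\le(\beta-\mu)/(\beta+\mu)$. For least squares with design $X$ and $\eta=1$, $c$ is the restricted isometry constant of $X/\sqrt n$ of order $3s$.

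**Lemma 3.2** (Gaussian composition [Bun and Steinke, 2016]). Consider two processes with the same initial law that run for $j$ steps. Each step adds $N(0,\sigma^2I)$ noise to a function of the past, and the two functions always differ by at most $\Delta$ in $\ell_2$. Then the processes are $(\epsilon_j,\delta/2)$-indistinguishable, where
$$\epsilon_j=\frac{j\Delta^2}{2\sigma^2}+\frac\Delta\sigma\sqrt{2j\log(2/\delta)}.\tag{3.1}$$

**Lemma 3.3** (See [Boucheron *et al.*, 2013]).

(i) (Efron–Stein) If $x$ has independent coordinates and $x^{j}$ is $x$ with coordinate $j$ resampled, then $\operatorname{Var}G(x)\le\frac12\sum_j\mathbb E(G(x)-G(x^j))^2$.

(ii) (A consequence of Gaussian isoperimetry) The distribution function $F$ and density $p$ of $|N(m,1)|$ satisfy $F(1-F)\le2p$ on $(0,\infty)$.

**Lemma 3.4** (Burkholder–Rosenthal [Hitczenko, 1990]). For martingale differences $\mathsf d_j$ and $\alpha\ge2$,
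$$\Big\|\sum_j\mathsf d_j\Big\|_{L^\alpha}\le C\alpha\Big(\Big\|\sum_j\mathbb E_{j-1}\mathsf d_j^2\Big\|_{L^{\alpha/2}}^{1/2}+\big\|\max_j|\mathsf d_j|\big\|_{L^\alpha}\Big).$$

## 4 Algorithmic Framework

We study the iteration of [Wang and Gu, 2019], treating the noise level as a free parameter.

**Algorithm 1** DP-IGHT

> **Input:** loss $L$, sparsity $s$, step size $\eta$, noise level $\sigma$, horizon $T$, an $s$-sparse vector $\theta_0$.
>
> **for** $t=1,\dots,T$: draw $u_t\sim N(0,\sigma^2I_d)$ and set $\theta_t=\mathcal H_s\big(\theta_{t-1}-\eta(\nabla L(\theta_{t-1})+u_t)\big)$.
>
> **Output:** $\theta_T$.

The analysis runs backward from the output. Fix an event $E$, and consider the probability that $\theta_T\in E$ as a function of an earlier iterate. Two inequalities control this function.

The first is a Poincaré inequality for the top $s$ entries of a Gaussian vector (Lemma A.2). It bounds the variance of a function of an iterate by the sum of its $s$ largest squared single-coordinate oscillations. The second is a Bessel inequality (Lemma A.3). It bounds that sum by $O(\gamma^2)$ times the conditional variance one step later. The second inequality is where we need a quadratic loss, since the shifts caused by different coordinates are then columns of one nearly vanishing matrix. Together, the two inequalities show that the variance contracts by a factor $O(\gamma^2)$ at each backward step.

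## 5 Main Results

We first treat general quadratic losses and then specialize to sparse linear regression. The proofs are in the appendices.

### 5.1 Results for Generic Quadratic Model

Fix $\delta\in(0,1)$, and put $\Lambda=\log(d/\delta)$ and $J=\lceil4\Lambda\rceil$. Below, $L$ and $L'$ are the losses of two adjacent datasets.

**Condition 5.1.** The loss $L$ is quadratic with isometry defect $c$. There is a vector $\theta^*$ with $\|\theta^*\|_0\le s/2$ and $\|\nabla L(\theta^*)\|_{(s)}\le\sqrt s\,\zeta$. The loss $L'$ is differentiable, and for all $s$-sparse $\theta$,
$$\|\nabla L'(\theta)-\nabla L(\theta)\|_2\le\Delta\max\{1,\|\theta-\theta^*\|_2/R\},\qquad R:=10\eta\sqrt s\,(10\sigma\sqrt\Lambda+\zeta).\tag{5.1}$$

One may take $\zeta=\|\nabla L(\theta^*)\|_\infty$, the statistical error used in [Wang and Gu, 2019]. The loss $L'$ need not be quadratic or convex. Define
$$\gamma=c\,\big(\Lambda+\sqrt\Lambda\,\zeta/\sigma\big).\tag{5.2}$$

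**Theorem 5.2.** There are absolute constants $c_0,C_0>0$ with the following property. Assume Condition 5.1 and $C_0\Lambda\le s<d/4$. Let $T\ge1$ be arbitrary if $\|\theta_0-\theta^*\|_2\le R$, and otherwise let $T\ge J+1+\log(\|\theta_0-\theta^*\|_2/R)$. Let $P$ and $P'$ be the output distributions of Algorithm 1 on $L$ and $L'$, and let $\epsilon_j$ be as in (3.1).

(a) If $\gamma\le c_0$ and $\epsilon_J\le1$, then $P$ and $P'$ are $(\epsilon_J,\delta)$-indistinguishable.

(b) If $\Lambda\gamma\le c_0$ and $\epsilon_1+\Delta/\sigma\le1$, then $P$ and $P'$ are $(\epsilon_1+\Delta/\sigma,\delta)$-indistinguishable.

**Remark 5.3.** Composition gives $\epsilon_T$, which diverges with $T$. In part (b), all iterations before the last together add only $\Delta/\sigma\le\epsilon_1/\sqrt{2\log(2/\delta)}$. Moreover, $\Delta$ only has to bound the gradient sensitivity within distance $R$ of $\theta^*$, which is the scale of the final estimation error. The larger sensitivities allowed by (5.1) at early iterates are forgotten.

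The next result shows that (5.2) is the right quantity.

**Theorem 5.4.** Let $k\to\infty$ through even integers, with $d=k^2$, $s=2k$ and $\eta=\sigma=1$. Let $\zeta\in[0,\log k]$, $\Delta\in(0,1]$ and $1\le T\le k^{1/10}$ depend arbitrarily on $k$. There are a least-squares loss $L$, a loss $L'$ equal to $L$ plus one $\Delta$-Lipschitz Huber term, and an initial point with $\|\theta_0-\theta^*\|_2\le R$, such that Condition 5.1 holds and
$$c\,\big(\log d+\zeta\sqrt{\log d}\big)\to4.$$
Moreover, some affine function $U$ of $\theta_T$ satisfies $U\Rightarrow N(0,1)$ under $L$ and $U-a\Rightarrow N(0,1)$ under $L'$, where
$$a=(1+o(1))\,\Delta\sqrt{\frac{2T}{7\pi}}.$$

**Remark 5.5.** Releasing all $T$ noisy gradients is at most as revealing as a Gaussian shift of size $\Delta\sqrt T$. In this example the last iterate alone attains that shift up to a constant factor.

Now fix $\delta$ and take $T=\lfloor k^{1/10}\rfloor$ and $\Delta=T^{-1/4}$. Then $\gamma\to4$ and $\epsilon_J\to0$, while the total variation distance between $P$ and $P'$ tends to one. Hence Theorem 5.2(a) is false for every $c_0>4$. This holds both for $\zeta=0$ and for $\zeta=\log k$, where the second term of (5.2) dominates.

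### 5.2 Implications for Specific Examples

Let $L_S(\theta)=\|X\theta-y\|_2^2/(2n)$, where the rows of $X$ satisfy $\|x_i\|_2\le K$, and take $\eta=1$.

#### Sparse Linear Regression with Private Labels

Here $X$ is public and adjacent datasets differ in one label. The privacy guarantee assumes no statistical model.

**Corollary 5.6.** Let the labels range over $[-Y,Y]$. Let $\epsilon\le1$, $C_0\Lambda\le s<d/4$ and $\theta_0=0$. Suppose that
$$\sigma=\big(2+\sqrt{2\log(2/\delta)}\big)\frac{2KY}{n\epsilon},\qquad c\Lambda^2+\frac{c\Lambda^{3/2}n\epsilon}{K\sqrt s}\le c_0.\tag{5.3}$$
Then Algorithm 1 is $(\epsilon,\delta)$-DP for every $T$. If in addition $y=X\theta^\circ+\xi$ with $\theta^\circ$ $s$-sparse, then
$$\mathbb E\|\theta_T-\theta^\circ\|_2^2\le C\Big(16^{-T}\|\theta^\circ\|_2^2+s\|X^\top\xi/n\|_\infty^2+\frac{sK^2Y^2\log d\,\log(2/\delta)}{n^2\epsilon^2}\Big).$$

**Remark 5.7.** A design with independent random signs has $K=\sqrt d$. When $n\ge Cs\log d$, it has $c\le C\sqrt{s\log d/n}$ with high probability [Baraniuk *et al.*, 2008]. The inequality in (5.3) then holds whenever
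$$Cs\Lambda^5\le n\le\frac{d}{C\epsilon^2\Lambda^4}.$$
In this high-dimensional range, the factor $T$ that composition puts into the noise variance and the error is unnecessary. For private labels one could also perturb $X^\top y$ once. The corollary says that querying the data afresh at every step, for arbitrarily long, costs essentially no more.

#### Sparse Linear Regression with Private Records

**Corollary 5.8.** Suppose $L_S$ and $\theta^*$ satisfy the requirements on $L$ in Condition 5.1. Let $S'$ replace one record of $S$. Suppose the old and new records both satisfy $\|x\|_2\le K$, $\|x\|_\infty\le1$ and $|y-\langle x,\theta^*\rangle|\le\nu$. Then Condition 5.1 holds for $L_S$ and $L_{S'}$ with
$$\Delta=2K(\nu+\sqrt{2s}\,R)/n.$$
Under its remaining hypotheses, Theorem 5.2 therefore applies with this $\Delta$.

**Remark 5.9.** No gradient clipping is used. The resulting privacy parameter depends on neither $T$ nor $\|\theta^*\|_2$, whereas both enter the noise variance in [Wang and Gu, 2019, Corollary 5.6]. Since the hypotheses concern $S$, this is a per-instance guarantee in the sense of [Wang, 2019], and not worst-case DP.

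## 6 Conclusions

For quadratic losses, DP-IGHT has a last-iterate privacy bound independent of $T$ whenever $\gamma$ is a small constant and the other hypotheses of Theorem 5.2 hold. The scale of this condition is optimal. We have not determined the critical constant, or whether the extra logarithm in the hypothesis of part (b) is needed. Non-quadratic losses such as the logistic loss, and small step sizes, are not covered by our upper bounds.

## A Proof of Theorem 5.2

### A.1 Normalization and localization

Divide all parameter vectors by $\eta\sigma$. The run on $L$ becomes
$$\theta_t=\mathcal H_s(m(\theta_{t-1})+Z_t),\qquad m(\theta)=\theta^*+A(\theta-\theta^*)+v,$$
where $Z_t\sim N(0,I)$, $A=I-\eta H$ and $\|v\|_{(s)}\le\sqrt s\,\zeta/\sigma$. Write $\theta_t'$ and $m'$ for the run on $L'$. Set
$$b=\Delta/\sigma,\quad B=10\sqrt\Lambda,\quad D=B+\zeta/\sigma,\quad\delta_0=\delta/d,\quad\omega=\delta_0^{20}=e^{-B^2/5}.$$

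In these units $R=10\sqrt sD$. The hypotheses give $b\le1$ and $cBD\le100\gamma$. Taking $C_0$ large ensures that $s\ge B^2$ and that $d$ exceeds any given absolute constant. Taking $c_0$ small ensures that $c\le1/40$ and $20cBD\le1$.

We use three simple facts. Definition 3.1 gives
$$\|Aw\|_{(s)}\le c\|w\|_2\quad\text{for all $2s$-sparse }w.\tag{A.1}$$
Separating the $s$ largest entries of $w$ from the rest gives, for nonnegative weights $p$,
$$\sum_jp_jw_j^2\le(\|p\|_\infty+\|p\|_1/s)\,\|w\|_{(s)}^2.\tag{A.2}$$
Finally, for $x=m+Z$, define the level $\ell=\ell(m)>0$ by $\sum_j\mathbb P(|x_j|>\ell)=4s$. The Chernoff bound gives
$$\mathbb P(\tau_s(x)\le\ell)\le e^{-s}.\tag{A.3}$$

Let $\Theta$ be the set of $s$-sparse vectors within distance $R$ of $\theta^*$. Let $\mathcal M$ be the convex set $\{m:\|m-\theta^*\|_{(s)}\le2\sqrt sD\}$.

**Lemma A.1.**

(i) If $\theta\in\Theta$, then $m(\theta),m'(\theta)\in\mathcal M$.

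(ii) If $m\in\mathcal M$ and $\|x-m\|_\infty\le B$, then $\mathcal H_{s-1}x,\mathcal H_sx\in\Theta$ and $\tau_s(x)\le5D$.

(iii) For every $t\ge\max\{T-J,0\}$, each of $\theta_t$ and $\theta_t'$ lies in $\Theta$ with probability at least $1-\omega$.

*Proof.* Part (i) follows from (A.1) and $cR+\sqrt sD+b\le2\sqrt sD$.

For $n\in\{s-1,s\}$, let $I$ be the union of the supports of $\mathcal H_nx$ and $\theta^*$. Since $\mathcal H_nx$ is a best $n$-sparse approximation of $x_I$,
$$\|\mathcal H_nx-\theta^*\|_2\le2\|x_I-\theta^*\|_2\le3\|x-\theta^*\|_{(s)}.\tag{A.4}$$
In part (ii) we have $\|x-\theta^*\|_{(s)}\le3\sqrt sD$, so (A.4) gives the first claim. At least $s/2$ of the top $s$ entries of $x$ lie outside the support of $\theta^*$, so $\tau_s(x)\le3\sqrt2D\le5D$.

For part (iii), let $r_t$ be the distance of either run from $\theta^*$. By (A.1), (A.4) and (5.1),
$$r_t\le3(c+b/R)r_{t-1}+3\sqrt s\,(1+\zeta/\sigma+\|Z_t\|_\infty),$$
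and $3(c+b/R)\le1/4$. With probability at least $1-\sum_{j\ge0}2de^{-(B+j)^2/2}\ge1-\omega$, we have $\|Z_{t-j}\|_\infty\le B+j$ for all $0\le j<t$. On that event $r_t\le4^{-t}r_0+5\sqrt sD$, which is at most $R$ for the stated $t\ge1$. The case $t=0$ arises only when $\theta_0\in\Theta$. ∎

### A.2 A Poincaré inequality for hard thresholding

For a continuous function $g$ on $\mathbb R^d$, let $\operatorname{osc}g(\theta)$ be the vector with entries
$$\operatorname{osc}_ig(\theta)=\max_{|a|\le12D}|g(\theta+ae_i)-g(\theta)|.$$

**Lemma A.2.** Let $0\le g\le2$. Suppose $\psi\ge0$ satisfies $\psi(\theta+ae_i)\le4\psi(\theta)$ for all $\theta$, $i$ and $|a|\le12D$. Suppose also that $\|\operatorname{osc}g\|_{(s)}^2\le\psi$ on $\Theta$. Then for $m\in\mathcal M$ and $x=m+Z$,
$$\operatorname{Var}g(\mathcal H_sx)\le C\,\mathbb E\psi(\mathcal H_sx)+C\omega.$$

*Proof.* Put $\Psi=\mathbb E\psi(\mathcal H_sx)$. Let $S(x)$ be the set of the top $s$ indices of $x$. Let $F_j$ and $p_j\le1$ be the distribution function and density of $|x_j|$.

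Call $x$ *good* if $\|x-m\|_\infty\le B$ and $\tau_s(x)>\ell$. Apply Lemma 3.3(i). Pairs $(x,x^j)$ that are not both good contribute at most $Cd(de^{-B^2/2}+e^{-s})\le C\omega$. For good pairs there are three cases.

- If $j$ is in neither top set, the difference is zero.
- If $j$ is in both, the difference is at most $\operatorname{osc}_jg(\mathcal H_sx)$.
- Otherwise, by exchangeability we may suppose that $j\in S(x^j)\setminus S(x)$. Then $|x_j^j|\le\tau_s(x)+2B\le7D$, and deleting coordinate $j$ from $\mathcal H_sx^j$ leaves $\mathcal H_{s-1}x$. So the difference is at most $\operatorname{osc}_jg(\mathcal H_sx^j)+|g(\mathcal H_sx)-g(\mathcal H_{s-1}x)|$.

Each oscillation term is indexed by a member of the top set of its own argument. By Lemma A.1(ii), these terms contribute at most $C\Psi$ in total. It remains to bound the term coming from the $s$-th entry,
$$\mathcal B=\mathbb E\Big[\mathbf 1_{\rm good}\,\big(g(\mathcal H_sx)-g(\mathcal H_{s-1}x)\big)^2\sum_{j\notin S(x)}\big(1-F_j(\tau_s(x))\big)\Big].$$
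The inner sum can have order $s$. We compensate by averaging over which coordinate is in position $s$.

For $u>0$, let $x^{>u}$ keep the entries of magnitude above $u$, and let $N^u$ be their number. A subscript $-j$ means that coordinate $j$ is also set to zero. Conditioning on the index and magnitude of the $(n+1)$-th entry gives, for $n\in\{s-2,s-1,s\}$,
$$\sum_j\int_0^{5D}p_j(u)\,\mathbb E\big[\mathbf 1\{N^u_{-j}=n\}\psi(x^{>u}_{-j})\big]du=\mathbb E\big[\mathbf 1\{\tau_{n+1}(x)\le5D\}\psi(\mathcal H_nx)\big]\le16\Psi.\tag{A.5}$$

Decompose $\mathcal B$ in the same way, by the index $i$ and magnitude $u$ of the $s$-th entry. Goodness forces $\ell<u\le5D$ and $i\in I:=\{i:|m_i|\le6D\}$. We have $N^u_{-i}=s-1$, and the squared difference is at most
$$\max_\pm\big(g(x^{>u}_{-i}\pm ue_i)-g(x^{>u}_{-i})\big)^2.$$

The resulting integrand depends only on the coordinates other than $i$. We may therefore reintroduce an independent $x_i=m_i+Z_i$, and impose $|Z_i|\le B$ at the cost of a factor 2. Then $|x_i|\le7D$, and the event
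$$\mathcal E_u=\{\|Z\|_\infty\le B,\ N^u\in\{s-1,s\}\}$$
holds. On this event $x^{>u}\in\Theta$ by Lemma A.1(ii), and the squared difference is at most $4\operatorname{osc}_ig(x^{>u})^2$.

Put $M(u)=\sum_{j:|x_j|\le u}(1-F_j(u))$, so that $M(u)\le4s$ for $u\ge\ell$. Using (A.2) in the second step,
$$\mathcal B\le8\int_{\ell<u\le5D}\mathbb E\Big[\mathbf 1_{\mathcal E_u}M(u)\sum_{i\in I}p_i(u)\operatorname{osc}_ig(x^{>u})^2\Big]du\le8\int_0^{5D}\mathbb E\Big[\mathbf 1_{\mathcal E_u}\psi(x^{>u})\Big(M(u)+4\sum_{i\in I}p_i(u)\Big)\Big]du.$$

For the term with $M(u)$, independence gives
$$\mathbb E\big[\mathbf 1\{N^u=n\}\psi(x^{>u})M(u)\big]=\sum_jF_j(u)(1-F_j(u))\,\mathbb E\big[\mathbf 1\{N^u_{-j}=n\}\psi(x^{>u}_{-j})\big].$$
Its integral is at most $C\Psi$ by Lemma 3.3(ii) and (A.5). For the other term, on $\mathcal E_u$ each $i\in I$ satisfies $\psi(x^{>u})\le4\psi(x^{>u}_{-i})$ and $N^u_{-i}\in\{s-2,s-1,s\}$. So (A.5) again gives $C\Psi$. ∎

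### A.3 A Bessel inequality for one step

For all $\theta\in\mathbb R^d$ define $\mathcal Kf(\theta)=\mathbb Ef(\mathcal H_s(m(\theta)+Z))$. Define $\mathcal K'$ in the same way from $m'$.

**Lemma A.3.** Let $\delta_0\le f\le2$ and $g=\mathcal Kf$. For every $\theta\in\mathbb R^d$:

(i) if $\gamma\le c_0$, then $\|\operatorname{osc}g(\theta)\|_{(s)}^2\le C\gamma^2\operatorname{Var}f(\mathcal H_s(m(\theta)+Z))+C\omega$;

(ii) if $\Lambda\gamma\le c_0$, then $\|\operatorname{osc}g(\theta)\|_{(s)}\le C\Lambda\gamma\,g(\theta)+C\omega$.

*Proof.* Fix a set $I$ of $s$ indices, numbers $|a_i|\le12D$ and a unit vector $\lambda\in\mathbb R^I$. It suffices to bound $\sum_{i\in I}\lambda_i(g(\theta+a_ie_i)-g(\theta))$.

*Step 1: censoring.* Let $x=m(\theta)+Z$ and $y=x^{>\ell}$, where $\ell=\ell(m(\theta))$. The coordinates of $y$ are independent, and $\mathcal H_sy=\mathcal H_sx$ outside the event in (A.3).

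Replacing $\theta$ by $\theta+a_ie_i$ shifts the mean of $x_j$ by $h_{ji}=a_iA_{ji}$. With $\ell$ held fixed, the likelihood ratio of $y$ under this shift is
$$Q_i=\prod_j(1+\xi_{ji}),\qquad\xi_{ji}=\mathbb E\big[e^{h_{ji}Z_j-h_{ji}^2/2}-1\,\big|\,y_j\big].$$
Put $\bar h=12cD$, so that $\bar h\le1/B$ and $B\bar h\le C\gamma$. By (A.1) and the symmetry of $A$,
$$\Big\|\Big(\sum_i\lambda_ih_{ji}\Big)_j\Big\|_{(s)}\le\bar h,\qquad\|(h_{ji})_j\|_{(s)}\le\bar h,\qquad\sum_{i\in I}h_{ji}^2\le\bar h^2.\tag{A.6}$$

*Step 2: single coordinates.* For $|h|\le1/B$, Taylor's theorem gives $e^{hz-h^2/2}-1=hz+h^2U_h(z)$ with $|U_h(z)|\le(1+|z|)^2e^{|z|/B}$. Both terms have Gaussian mean zero.

Let $q_j=\mathbb P(|x_j|>\ell)$. Let $U=U(Z_j)$ have mean zero and satisfy $|U|\le(1+|Z_j|)^re^{|Z_j|/B}$, where $r\in\{1,2\}$. We claim that
$$\mathbb E\big(\mathbb E[U\mid y_j]\big)^2\le CB^{2r}(q_j+1/d).$$
For $q_j>1/2$ this follows from Jensen's inequality. For $q_j\le1/2$, the left side equals
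$$\mathbb E[U^2\mathbf 1_{|x_j|>\ell}]+\frac{(\mathbb E[U\mathbf 1_{|x_j|>\ell}])^2}{1-q_j}\le2\,\mathbb E[U^2\mathbf 1_{|x_j|>\ell}],$$
and splitting at $|Z_j|=B$ proves the claim.

Apply the claim to $Z_j$ and to each $U_{h_{ji}}(Z_j)$. Since $(\sum_i|\lambda_i|h_{ji}^2)^2\le\bar h^2\sum_i\lambda_i^2h_{ji}^2$, we obtain from (A.2) and (A.6)
$$\sum_j\mathbb E\Big(\sum_i\lambda_i\xi_{ji}\Big)^2\le C\sum_j\Big(q_j+\frac1d\Big)\Big[B^2\Big(\sum_i\lambda_ih_{ji}\Big)^2+B^4\bar h^2\sum_i\lambda_i^2h_{ji}^2\Big]\le C\gamma^2.\tag{A.7}$$
For $\alpha\le B^2$, the same expansion and the Gaussian moment bounds give, for every $j$,
$$\Big\|\sum_i\lambda_i\xi_{ji}\Big\|_{L^\alpha}\le C(B\bar h+B^2\bar h^2)\le C\gamma.\tag{A.8}$$

*Step 3: the product.* Let $\alpha\in\{2,B^2\}$, and let $Q_i^{(j)}$ be the product of the first $j$ factors of $Q_i$. Let $N<\infty$ be the supremum of $\|\sum_i\lambda_i(Q_i^{(j)}-1)\|_{L^\alpha}$ over $j$ and unit vectors $\lambda$. The sum is a martingale in $j$, with differences
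$$\mathsf d_j=\sum_i\lambda_i\xi_{ji}+\sum_i\lambda_i\xi_{ji}\big(Q_i^{(j-1)}-1\big).$$
Conditionally on $y_j$, the $L^\alpha$ norm of $\mathsf d_j$ is at most
$$\kappa_j=\Big|\sum_i\lambda_i\xi_{ji}\Big|+N\Big(\sum_i\lambda_i^2\xi_{ji}^2\Big)^{1/2}.$$
Apply Minkowski's inequality, and then (A.7) and (A.8) both to $\lambda$ and to the basis vectors. This gives
$$\Big\|\sum_j\mathbb E_{j-1}\mathsf d_j^2\Big\|_{L^{\alpha/2}}\le\sum_j\mathbb E\kappa_j^2\le C\gamma^2(1+N)^2,\qquad\|\mathsf d_j\|_{L^\alpha}\le C\gamma(1+N).$$

For $\alpha=2$, orthogonality gives $N\le C\gamma(1+N)$, so $N\le C\gamma$. For $\alpha=B^2$ we have $d^{1/\alpha}\le2$, so Lemma 3.4 gives $N\le C\Lambda\gamma(1+N)$. Under the hypothesis of (ii), this yields $N\le C\Lambda\gamma$.

*Step 4: conclusion.* Step 3 shows that $\|Q_i\|_{L^2}\le2$. The event in (A.3) is determined by $y$, so it has probability at most $2e^{-s/2}$ under each shift. Since $\sqrt se^{-s/2}\le C\omega$,
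$$\sum_i\lambda_i\big(g(\theta+a_ie_i)-g(\theta)\big)\le\mathbb E\Big[f(\mathcal H_sy)\sum_i\lambda_i(Q_i-1)\Big]+C\omega.$$
The inner sum has mean zero, so Cauchy–Schwarz and (A.3) give (i).

For (ii), use Hölder's inequality with $\alpha=B^2$ and its conjugate $\alpha'$, together with
$$\|f(\mathcal H_sy)\|_{L^{\alpha'}}\le(2/\delta_0)^{1/\alpha}\,\mathbb Ef(\mathcal H_sy)\le2g(\theta)+C\omega.\qquad∎$$

### A.4 Completing the proof

Fix an event $E$, and set $f_0=\mathbf 1_E+\delta_0$ and $f_{j+1}=\mathcal Kf_j$. Let $\mu_j(m)$ and $v_j(m)$ be the mean and variance of $f_j(\mathcal H_s(m+Z))$. The gradient $\nabla\mu_j(m)$ is the covariance of this variable with $Z$, so
$$\|\nabla\mu_j(m)\|_2\le\sqrt{v_j(m)}.\tag{A.9}$$

Let $P_j$ be the output law of the hybrid that uses $L'$ for $T-j$ steps and $L$ for the last $j$ steps. Then
$$P_j(E)+\delta_0=\mathbb Ef_j(\theta'_{T-j}).$$
If $T<J$, replace $J$ by $T$ from here on. In that case $P_J=P$, and (A.11) below is trivial.

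**The last steps.** For $j\le J$, modify the last $j$ steps of the run on $L'$ by clipping $m'-m$ to norm $b$. By Lemma A.1(iii), this changes the output law by at most $J\omega\le\delta_0$ in total variation. Lemma 3.2 applies to the modified run and the hybrid. Hence, whenever $\epsilon_j\le1$,
$$P'\text{ and }P_j\text{ are }(\epsilon_j,\ \delta/2+3\delta_0)\text{-indistinguishable.}\tag{A.10}$$

**Part (a).** Let $V_j=\sup_{\mathcal M}v_j$, so $V_0\le1$. By Lemmas A.1(i) and A.3(i), Lemma A.2 applies to $g=f_{j+1}$ with the constant function $\psi=C\gamma^2V_j+C\omega$. Therefore
$$V_{j+1}\le C\gamma^2V_j+C\omega,\qquad\text{and so}\qquad V_j\le4^{-j}+C\omega.$$

For $\theta,\tilde\theta\in\Theta$, the segment from $m(\theta)$ to $m(\tilde\theta)$ lies in $\mathcal M$. By (A.1), its length is at most $\sqrt{d/s}\cdot2cR\le\sqrt d$. By (A.9) and $J\ge4\Lambda$,
$$|f_J(\theta)-f_J(\tilde\theta)|\le\sqrt{dV_{J-1}}\le\delta_0/2.$$
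Since $P(E)+\delta_0=\mathbb Ef_J(\theta_{T-J})$, Lemma A.1(iii) gives
$$|P_J(E)-P(E)|\le\delta_0.\tag{A.11}$$
Combining this with (A.10) proves (a).

**Part (b).** Let $W_j=\sup_{\mathcal M}v_j/\mu_j^2$. By Lemma A.3(ii) and $f_j\ge\delta_0$, every $g=f_j$ with $j\ge1$ satisfies $g(\theta+ae_i)\le2g(\theta)$ for $|a|\le12D$. So $\psi=wg^2$ satisfies the first hypothesis on $\psi$ in Lemma A.2 for every constant $w>0$.

By Lemma A.3, the second hypothesis holds with $w=C(\Lambda^2\gamma^2+\delta_0^{18})$ for $g=f_1$, and with $w=C(\gamma^2W_j+\delta_0^{18})$ for $g=f_{j+1}$. Lemma A.2 then gives $\operatorname{Var}g\le Cw\,\mathbb Eg^2$, where we used $\omega\le\delta_0^{18}g^2$. When $Cw\le1/2$, this implies $\operatorname{Var}g\le2Cw(\mathbb Eg)^2$. By induction, for $c_0$ small,
$$W_j\le4^{-j-1}+\delta_0^{16}\quad(j\ge1),\qquad\text{hence}\qquad\sum_{j=1}^{J}\sqrt{W_j}\le1.$$

By (A.9), $\log\mu_j$ is $\sqrt{W_j}$-Lipschitz on $\mathcal M$. Thus, on $\Theta$,
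$$e^{-b\sqrt{W_j}}f_{j+1}\le\mathcal K'f_j\le e^{b\sqrt{W_j}}f_{j+1}.$$
Take expectations at $\theta'_{T-j-1}$, which costs an additive $2\omega$ by Lemma A.1(iii). Chaining these inequalities over $1\le j<J$ and using (A.11) gives
$$P_1(E)\le e^b(P(E)+3\delta_0),\qquad P(E)\le e^b(P_1(E)+3\delta_0).$$

Finally, $\epsilon_1\ge b$ and $\epsilon_1+b\le1$ imply $b\le1/2$. Combining the last display with (A.10) for $j=1$ gives the parameter $\epsilon_1+b$, with additive error at most $e^{1/2}\delta/2+C\delta_0\le\delta$. ∎

## B Proof of Theorem 5.4

In this section $\widetilde O$ hides powers of $\log k$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Construction.** Let $u_0$ solve
$$k\,\mathbb P(|u_0+Z|>u_0)+(d-k)\,\mathbb P(|\zeta+Z|>u_0)=s,\qquad Z\sim N(0,1).$$
The left side decreases continuously from $d$ to $k/2$ on $u_0\ge0$, so a solution exists.

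Split the coordinates into blocks $I_1=\{1,\dots,k\}$ and $I_0=\{k+1,\dots,d\}$. Let $\theta^*$ equal $\pm u_0$ on $I_1$ and zero on $I_0$. Let $v$ equal $\pm\zeta$ on $I_0$ and zero on $I_1$. In each block use both signs equally often. Define
$$L(\theta)=\tfrac12(\theta-\theta^*)^\top\Big(I+\frac\varrho s\mathbf 1\mathbf 1^\top\Big)(\theta-\theta^*)-\langle v,\theta\rangle,\qquad L'(\theta)=L(\theta)+\Delta\operatorname{Hub}\Big(\frac1{\sqrt k}\sum_{j\in I_1}\theta_j\Big).$$
Here $\operatorname{Hub}'$ is clipping to $[-1,1]$, and $\varrho>0$ is chosen below. The Hessian is positive definite, so $L$ is a least-squares loss up to an additive constant. Condition 5.1 holds with $c=3\varrho$.

Let $\phi_u(x)=x\mathbf 1\{|x|>u\}$, and define
$$\chi(m)=\frac{d}{dm}\mathbb E\phi_{u_0}(m+Z)=\mathbb P(|m+Z|>u_0)+u_0\varphi(u_0-m)+u_0\varphi(u_0+m).$$
Put $\chi_1=\chi(u_0)$ and $\chi_0=\chi(\zeta)$, and choose
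$$\varrho=\frac s{k\chi_1+(d-k)\chi_0}.$$

Write $\tau=u_0-\zeta$ and $q=\bar\Phi(\tau)+\bar\Phi(\tau+2\zeta)$. The equation for $u_0$ gives $(d-k)q\sim3k/2$, and hence $\tau^2\sim2\log k=\log d$. The Mills ratio, together with $2\zeta\bar\Phi(\tau+2\zeta)\le\bar\Phi(\tau)/\tau$, gives $\chi_0\sim u_0\tau q$. Also $\chi_1\sim u_0/\sqrt{2\pi}$. Therefore $c\sim4/(u_0\tau)$, which is the stated limit for $c$. Similarly,
$$V:=\frac1s\sum_j\operatorname{Var}\phi_{u_0}(\theta_j^*+v_j+Z_j)\sim\frac{ku_0^2/4+3ku_0^2/2}{2k}=\frac78u_0^2.$$

**One step.** Let $\upsilon=k^{-1/3}$. Suppose $x_j=\theta_j^*+v_j+h_r+Z_j$ on $I_r$, for fixed shifts with $|h_0|,|h_1|\le\upsilon$. Define
$$Y_r(h,u)=\sum_{j\in I_r}\phi_u(\theta_j^*+v_j+h+Z_j).$$
We claim that with probability $1-O(1/k)$, for $r=0,1$,
$$\sum_{j\in I_r}[\mathcal H_sx]_j=|I_r|\chi_rh_r+Y_r(0,u_0)+\widetilde O(k^{1/3}),\qquad Y_r(0,u_0)=\widetilde O(\sqrt k).\tag{B.1}$$

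Within $O(\upsilon)$ of $u_0$, the densities of the $|x_j|$ sum to at least a constant times $k$ and at most $\widetilde O(k)$. For zero shifts, the expected numbers of magnitudes above $u_0\pm\upsilon$ therefore differ from $s$ by at least a constant times $k^{2/3}$. By Bernstein's inequality, the $(s+1)$-th magnitude is then within $\upsilon$ of $u_0$. The shifts move it by at most $\upsilon$, so $|\tau_{s+1}(x)-u_0|\le2\upsilon$.

Now fix $u$ with $|u-u_0|\le2\upsilon$. The difference $Y_r(h_r,u)-Y_r(0,u_0)$ is a sum of independent terms of size $\widetilde O(1)$. Its variance is $\widetilde O(k\upsilon)$. Indeed, in expectation $\widetilde O(k\upsilon)$ entries cross the threshold, and $O(k)$ further entries change by $|h_r|$. By Bernstein's inequality, the difference is within $\widetilde O(k^{1/3})$ of its mean, except with probability $k^{-3}$.

Take a union bound over a grid of values of $u$ with spacing $1/k$. With the required probability, every grid cell contains $\widetilde O(1)$ of the magnitudes. So the estimate holds for all such $u$ at once, and in particular for $u=\tau_{s+1}(x)$.

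Because the signs are balanced, $\mathbb EY_r(0,u)=0$ for all $u$. The second derivatives of $\mathbb EY_r$ are $\widetilde O(k)$ in this neighborhood. Hence $\mathbb EY_r(h_r,u)=|I_r|\chi_rh_r+\widetilde O(k\upsilon^2)$, which proves the first part of (B.1). The second part follows from Bernstein's inequality after discarding the event $\|Z\|_\infty>\log k$.

**Iteration.** Let
$$y_t=\frac{\mathbf 1^\top\theta_t}{\sqrt s},\qquad z_t=\frac1{\sqrt k}\sum_{j\in I_1}\theta_{t,j}.$$
Obtain $\theta_0$ from $\theta^*$ by adding the same constant to each entry in $I_1$, so that $y_0=k^{1/7}$. Then $z_0=\|\theta_0-\theta^*\|_2=\sqrt2k^{1/7}\le R$.

Put $\Delta'=0$ for the run on $L$ and $\Delta'=\Delta$ for the run on $L'$. The shifts at step $t$ are
$$h_0=-\varrho\,y_{t-1}/\sqrt s,\qquad h_1=h_0-\Delta'\operatorname{Hub}'(z_{t-1})/\sqrt k.$$

Suppose inductively that $(-1)^{t-1}y_{t-1}\in[y_0/2,2y_0]$ and $(-1)^{t-1}z_{t-1}\ge1$. Then both shifts are at most $\upsilon$ in magnitude. Apply (B.1) conditionally on the past. By the choice of $\varrho$,
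$$(-1)^ty_t=(-1)^{t-1}y_{t-1}+\frac{\Delta'\chi_1}{\sqrt2}+(-1)^tG_t+\widetilde O(k^{-1/6}),\tag{B.2}$$
where $G_t=(Y_0(0,u_0)+Y_1(0,u_0))/\sqrt s$ is computed from the noise of step $t$. The variables $G_t$ are independent, with mean zero and variance $V$.

Each increment in (B.2) is $\widetilde O(1)$ and $T\le k^{1/10}$, so $(-1)^ty_t$ stays in $[y_0/2,2y_0]$. Equation (B.1) also gives $z_t=-\varrho\chi_1y_{t-1}/\sqrt2+\widetilde O(1)$, so $(-1)^tz_t\ge1$. The induction therefore continues up to time $T$ with probability $1-O(T/k)$.

Set $U=((-1)^Ty_T-y_0)/\sqrt{TV}$. Summing (B.2) gives
$$U=\Delta'\chi_1\sqrt{\frac T{2V}}+\frac1{\sqrt{TV}}\sum_{t\le T}(-1)^tG_t+o_P(1).$$
The middle term is a normalized sum of independent variables indexed by step and coordinate. Its Lyapunov ratio is $\widetilde O((kT)^{-1/2})$, so it converges to $N(0,1)$. Finally, $\chi_1^2/(2V)\to2/(7\pi)$. ∎

## C Proofs of the Corollaries

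*Proof of Corollary 5.6.* Take $\theta^*=0$. For every admissible label vector,
$$\|\nabla L_S(0)\|_{(s)}=\|X^\top y/n\|_{(s)}\le\sqrt{1+c}\,Y,$$
so we may use $\zeta=2Y/\sqrt s$. Changing one label changes the gradient by at most $\Delta=2KY/n$. By (5.3), we have $\Lambda\gamma\le c_0$ and $\epsilon_1+\Delta/\sigma\le\epsilon$. Since $\theta_0=\theta^*$, Theorem 5.2(b) applies to every adjacent pair and every $T$.

For the error bound, inequality (A.4) for $\mathcal H_s$ holds with any $s$-sparse reference vector. Thus
$$\|\theta_t-\theta^\circ\|_2\le\tfrac14\|\theta_{t-1}-\theta^\circ\|_2+3\sqrt s\,\big(\|X^\top\xi/n\|_\infty+\|u_t\|_\infty\big).$$
Unroll this recursion, and use Minkowski's inequality with $\mathbb E\|u_t\|_\infty^2\le C\sigma^2\log d$. ∎

*Proof of Corollary 5.8.* At an $s$-sparse $\theta$, each of the two records has residual at most $\nu+\sqrt{2s}\,\|\theta-\theta^*\|_2$ in magnitude. Its gradient has norm at most $K$ times that residual. Adding the two bounds and dividing by $n$ gives (5.1). ∎

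## References

[Altschuler and Talwar, 2022] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In *NeurIPS*, 2022.

[Annamalai, 2024] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

[Asoodeh and Diaz, 2023] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

[Balle *et al.*, 2019] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. In *NeurIPS*, 2019.

[Baraniuk *et al.*, 2008] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

[Bauerschmidt and Bodineau, 2019] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

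[Bok *et al.*, 2024] J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bravo *et al.*, 2025] M. Bravo, J. P. Flores-Mella, and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

[Bun and Steinke, 2016] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[Cai *et al.*, 2021] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 49, 2021. Revised version: arXiv:1902.04495.

[Chien and Li, 2024] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

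[Chourasia *et al.*, 2021] R. Chourasia, J. Ye, and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. In *NeurIPS*, 2021.

[Dwork *et al.*, 2006] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[Eldan *et al.*, 2022] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

[Feldman *et al.*, 2018] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[Hitczenko, 1990] P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Annals of Probability*, 18, 1990.

[Kifer *et al.*, 2012] D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

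[Kong and Ribero, 2024] W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.

[Wang, 2019] Y.-X. Wang. Per-instance differential privacy. *Journal of Privacy and Confidentiality*, 9, 2019.

[Wang and Gu, 2019] L. Wang and Q. Gu. Differentially private iterative gradient hard thresholding for sparse learning. In *IJCAI*, 2019.

[Watkins and Arora, 2026] A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
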